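# Local Search by Swaps Stays Slow under Random Perturbation, for Every Pivot Rule

Claude

*Autonomous unpublished manuscript*

**Summary.** Random perturbation of the objective function is known to make several PLS-complete local search problems easy. We prove that it does not help when two vertices of a cut may move at once. We construct graphs on $N$ vertices, with edge weights in $\{-1,0,1\}$, and perturb the weight of every edge uniformly by up to $1/5$. With high probability there is then a starting bisection, which depends on the perturbed weights, from which *every* improving sequence needs $2^{\Omega(N^{1/16})}$ steps to reach a local optimum. This applies to the swap neighborhood for Graph Partitioning and to the $k$-flip neighborhood for the Maximum Cut Problem, for every fixed $k\ge 2$. The graphs are not complete, and non-edges are not perturbed.

## 1 Introduction

For 0/1-integer programs, the ability to improve a non-optimal solution is as good as the ability to optimize. Schulz [14] makes this one of 15 equivalences and then asks how much of it survives when only a neighborhood of the current solution is searched. His answer is negative: an adversary who uses the cost coefficients $1,2,4,\dots,2^{n-1}$ can hide the local optimum for an exponential number of oracle calls. On the positive side, an approximate local optimum can always be found quickly [11].

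The negative answer relies on carefully chosen numbers, and so do the exponential examples for natural neighborhoods [13]. It is therefore reasonable to hope that local search is fast for *most* objective functions near any given one. Smoothed analysis [15] makes this precise, and Roughgarden [12] has raised the possibility that it holds for every natural local search problem.

Schulz names three standard neighborhoods of polynomial size, and for each of them there is evidence in favor.

* For the $k$-exchange neighborhood of the Traveling Salesman Problem, with $k$ fixed and independently perturbed edge lengths, the expected number of improving steps is polynomial [8].
* For the flip neighborhood of the Maximum Cut Problem, it is quasi-polynomial on every graph [5, 7]. It is polynomial on complete graphs [1, 2] and on graphs of logarithmic degree [6].
* For the swap neighborhood of Graph Partitioning, it is quasi-polynomial on complete graphs [4].

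A warning came from Michel and Scott [10]. They showed that if *three* vertices may be flipped at once, then a badly chosen improving sequence can have length $2^{\Omega(\sqrt N)}$. They also observed that a sensible pivot rule avoids their sequence, and that their construction cannot work with two vertices. They asked what happens for two vertices on arbitrary graphs, and whether the right pivot rule makes the $k$-flip algorithm efficient for $k\geq 3$.

We answer both questions for the usual notion of smoothed complexity, in which the starting solution is chosen by an adversary. Two vertices suffice to make local search slow, no pivot rule helps, and neither does enlarging the neighborhood to any fixed radius. On arbitrary graphs, the dividing line thus runs between moving one vertex and moving two.

The main obstacle is that a perturbed cut function cannot be programmed. Its linear coefficients can be set to exponential precision by inactive vertices, as in [10]. Its quadratic coefficients are single edge weights and remain noisy, and linear terms alone allow only short sequences of pair moves. We overcome this with a train of gears in which each noisy quadratic coefficient passes a small amount of objective value from one gear to the next. The individual amounts need no control, only certain sums of them do. The gears are arranged so that these sums can be adjusted one after the other.

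Section 2 fixes the model and proves a lemma on random subset sums. Section 3 contains the main theorem, its proof, and notes on earlier work. Section 4 draws consequences for approximate local search and for reoptimization.

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with edge weights $w\in\mathbb R^E$. A *cut* is a vector $y\in\{0,1\}^V$, and its weight is
$$
w(y):=\sum_{uv\in E}w_{uv}\,(y_u+y_v-2y_uy_v).
$$
We call $v$ *on* if $y_v=1$, and *off* otherwise. A *bisection* is a cut in which exactly half of the vertices are on. A *$k$-move* changes at most $k$ coordinates of $y$. A *swap* turns one vertex on and one vertex off. A move is *improving* if it increases $w(y)$ strictly, and the increase is its *gain*.

The $k$-flip algorithm for the Maximum Cut Problem makes improving $k$-moves until there are none. The swap algorithm for Graph Partitioning does the same with bisections and swaps. Graph Partitioning is normally stated as a minimization problem; negating all weights translates between the two forms. A *pivot rule* is any way of choosing among the improving moves.

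Given base weights $\bar w\in\{-1,0,1\}^E$ and a number $\sigma>0$, a *$\sigma$-perturbation* is the random vector with $w_e=\bar w_e+\xi_e$. Here the $\xi_e$, for $e\in E$, are independent and uniform on $[-\sigma,\sigma]$. After division by $1+\sigma$, the weights lie in $[-1,1]$ and have densities at most $\phi=(1+\sigma)/(2\sigma)$. This is therefore a special case of the model of [1, 5, 7], and $\sigma=1/5$ corresponds to $\phi=3$.

Throughout, $n$ is a sufficiently large integer, and
$$
\epsilon:=4^{-n},\qquad t:=20n,\qquad m:=6t .
$$
We write $a=b\pm c$ for $|a-b|\le c$.

The following lemma is essentially due to Lueker [9]. We include a short proof along the lines of his covering argument.

**Lemma 1.** *Let $R$ be a positive integer, and let $X_1,\dots,X_{Rt}$ be independent and uniform on $[-\lambda,\lambda]$. With probability at least $1-R\epsilon$, both of the following hold.*

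(a) *Every $z$ with $|z|\le R\lambda/2$ is within $R\epsilon\lambda$ of a subset sum of the $X_j$.*

(b) *Every $z$ with $|z|\le (R-t)\lambda$ is within $2R\epsilon\lambda$ of a signed sum $\sum_j \pm X_j$.*

*Proof.* We may assume that $\lambda=1$. Consider first a block of $t$ variables. Let $I:=[-1/2,1/2]$ and $U_0:=[-\epsilon/2,\epsilon/2]$, and put
$$
U_{j+1}:=U_j\cup\big((U_j+X_{j+1})\cap I\big).
$$
Every point of $U_j$ is within $\epsilon/2$ of a subset sum. Let $u_j$ be the measure of $U_j$, and let $\psi_j:=1/u_j-1$.

Given $U_j$, each point of $I\setminus U_j$ enters $U_{j+1}$ with probability $u_j/2$. The increment $\Delta:=u_{j+1}-u_j$ therefore has conditional expectation $u_j(1-u_j)/2$. Since $\Delta\le u_j$, we have
$$
\psi_j-\psi_{j+1}=\frac{\Delta}{u_j(u_j+\Delta)}\ge\frac{\Delta}{2u_j^2},
$$
and the right-hand side has conditional expectation $\psi_j/4$. Hence $\mathbb E\,\psi_t\le(3/4)^t/\epsilon\le\epsilon^3$. By Markov's inequality, $1-u_t\le\psi_t<\epsilon/2$ with probability at least $1-\epsilon$. In that case every point of $I$ is within $\epsilon$ of a subset sum.

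Now split the variables into $R$ blocks, and assume that this event occurs for each of them. For (a), approximate $z/R$ in every block.

For (b), let $T_l$ be the sum of the variables in block $l$. The signed sums of this block approximate every point of $[T_l-1,T_l+1]$ to within $2\epsilon$. The same is true for the interval centered at $-T_l$. As $|T_l|\le t$, we can choose signs $s_l$, one at a time, so that $|\sum_l s_lT_l|\le t$. The number $z-\sum_l s_lT_l$ has absolute value at most $R$, and we distribute it evenly over the blocks. □

Both statements hold for all targets $z$ simultaneously. A target may thus depend on the variables themselves.

## 3 Two Vertices Are Enough

### 3.1 The Main Result

**Theorem 2.** *For every sufficiently large $n$, there are a graph $G_n$ with $O(n^{16})$ vertices and base weights in $\{-1,0,1\}$ with the following property. Let $0<\sigma\le1/5$, let $w$ be a $\sigma$-perturbation, and put*
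$$
\delta:=\frac{\sigma}{2^n m^5}.
$$
*With probability at least $1-2^{-n}$, there is a bisection $y^0$, depending on $w$, such that every cut reachable from $y^0$ by fewer than $2^n$ improving $n$-moves admits a swap of gain at least $\delta/2$.*

The theorem covers every neighborhood that contains all swaps and consists of $n$-moves, even one that depends on $w$. We have made no attempt to optimize the exponent 16.

The proof has three parts. Section 3.2 describes a system of counters that never gets stuck and whose last counter advances very slowly. Section 3.3 encodes the counters in a graph and selects $y^0$. Section 3.4 shows that improving moves can do nothing but operate the counters.

### 3.2 A Train of Gears

There are $n+1$ *hubs* $H_0,\dots,H_n$ and $n$ groups $S_1,\dots,S_n$ of $m$ *spokes* each. Group $S_i$ sits between $H_{i-1}$ and $H_i$. Hubs and spokes are collectively called *gears*.

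Each gear has an integer counter. We write $h_i$ for the counter of $H_i$, and $s_{i,p}$ for that of the $p$-th spoke of $S_i$. A *state* is an assignment of values to the counters such that, for all $i\in\{1,\dots,n\}$ and all $p$,
$$
h_{i-1}-1\le s_{i,p}\le h_{i-1},\tag{1}
$$
$$
2h_i\le s_{i,p}\le 2h_i+2.\tag{2}
$$
Setting all counters to zero gives a state.

An *advance* increases one counter by 1 and leads from a state to a state. From (1) and (2) we read off when this is possible.

* A spoke of $S_i$ with counter $s$ can advance if and only if $s=h_{i-1}-1$ and $s\in\{2h_i,2h_i+1\}$.
* The hub $H_i$ can advance if and only if all spokes of $S_i$ have counter $2h_i+2$ and all spokes of $S_{i+1}$ have counter $h_i$. The first condition is void for $i=0$, and the second for $i=n$.

**Lemma 3.** *In every state, some gear can advance. Moreover, if $h_n\equiv1\pmod m$, then $|h_0|\ge2^n$.*

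*Proof.* Suppose that no gear can advance. We show by induction that each hub $H_i$ satisfies the first of its two conditions. For $i=n$, this is a contradiction.

There is nothing to show for $H_0$. If $H_{i-1}$ satisfies the first condition, it must violate the second. So some spoke of $S_i$ has counter $h_{i-1}-1$. This spoke cannot advance, so its counter equals $2h_i+2$. By (1), no spoke of $S_i$ has a smaller counter, and by (2), none has a larger one. Hence $H_i$ satisfies the first condition.

For the second claim, (1) and (2) give $2h_i\le h_{i-1}\le2h_i+3$. If $h_n\ge1$, then $h_0\ge2^n$. If $h_n\le1-m$, then $h_0+3\le2^n(h_n+3)\le-2^n$. □

A cut will store only the residues of the counters. The *position* of a hub is its counter modulo $m$, and the position of a spoke is its counter modulo $2m$. Position $b$ of a spoke of $S_i$ is *compatible*

* with position $a$ of $H_{i-1}$ if $a-b\equiv0$ or $1\pmod m$, and
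* with position $a$ of $H_i$ if $b-2a\equiv0$, $1$ or $2\pmod{2m}$.

A *configuration* assigns a position to every gear so that each spoke is compatible with its two hubs. Every state induces a configuration. The next lemma says that a small change of the configuration cannot make a gear slip.

**Lemma 4.** *Consider a state, and a configuration that differs from the induced one in fewer than $m$ gears. This configuration is induced by a state in which every hub counter has changed by at most 1, and every spoke counter by at most 4.*

*Proof.* Every group contains a spoke whose position is unchanged. By (1) and (2), compatibility with such a spoke confines the new position of an adjacent hub $H_i$ to the residues of $h_i-1$, $h_i$ and $h_i+1$. Let $h_i'$ be the one of these three integers that has the new residue.

The new position of a spoke of $S_i$ is compatible with that of $H_i$. It is therefore the residue of a unique $s'\in\{2h_i',2h_i'+1,2h_i'+2\}$. Then (2) holds, and $s'$ differs from the old counter by at most 4. Consequently, $h'_{i-1}-s'$ lies between $-5$ and $6$. It is also congruent to 0 or 1 modulo $m$. As $m\ge7$, it equals 0 or 1, which is (1). □

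### 3.3 The Graph and the Starting Cut

We call position $b$ of a spoke a *slot* if $b$ is even or $b\in\{1,m+1\}$. Since $m$ is even, the last two slots are odd.

**Core vertices.** There is one vertex for each position of each hub, and one *plain* vertex for each position of each spoke. Each slot of each spoke has $m^4$ additional *marked* vertices. Let $D=O(n^7)$ be the total number of these *core* vertices.

**Conflict edges.** Two core vertices are joined by an edge of base weight $+1$ if they belong to the same gear. They are also joined by such an edge if they represent incompatible positions of a spoke and one of its hubs.

**Soft edges.** Each marked vertex has one further edge, of base weight 0. For a spoke of $S_i$, this edge leads

* from the even slot $b=2a+2$ to position $a$ of $H_i$, and
* from the slots $1$ and $m+1$ to position $2$ of $H_{i-1}$.

These pairs of positions are compatible, so no soft edge is parallel to a conflict edge.

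**Pins.** A *pin* is a clique on $2n$ new vertices whose edges have base weight $-1$. One of its vertices is joined to one core vertex by an *attaching edge*. A core vertex $v$ with $d_v$ conflict edges receives $d_v+1$ *coarse* pins, whose attaching edges have base weight $-1$. It also receives $3Dt$ *fine* pins, whose attaching edges have base weight 0.

Finally, we double the number of vertices by adding isolated ones. They allow us to extend any cut of the other vertices to a bisection, and they play no further role. The total number of vertices is $O(D\cdot Dt\cdot n)=O(n^{16})$.

A pin is *set* to 0 or to 1 if all its vertices have that value. Suppose that all pins are set. Then
$$
w(y)=\text{const}+\sum_{v}r_vy_v+\sum_{uv}q_{uv}\,y_uy_v,\tag{3}
$$
where the sums run over the core vertices and over the edges between them, and $q_{uv}=-2w_{uv}$. The *reward* $r_v$ is the sum of the weights of the core edges at $v$, plus a signed sum of the weights of its attaching edges. The sign is $+$ for a pin that is set to 0, and $-$ for a pin that is set to 1. Every conflict edge has $q_{uv}\le-8/5$. On a soft edge, $q_{uv}$ is uniform on $[-2\sigma,2\sigma]$.

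We now draw the perturbation and use it to construct $y^0$. Put
$$
\eta:=\sigma/m^3,\qquad\text{so that}\qquad \eta=2^nm^2\delta .
$$
Because $\epsilon=4^{-n}$, we have, for large $n$,
$$
6\epsilon\eta\le\delta/8\qquad\text{and}\qquad6D\epsilon\sigma\le\delta/8 .\tag{4}
$$

**Step 1: Candidates.** In each slot, the *candidate* is the first marked vertex whose soft edge has $|q_{uv}|\le\eta$. A marked vertex qualifies with probability $1/(2m^3)$. Hence, a given slot has a candidate with probability at least $1-e^{-m/2}$. Given that all slots have one, the candidates' coefficients are independent and uniform on $[-\eta,\eta]$.

We form disjoint families of $m=6t$ candidates each:

* for every spoke, the candidates of its even slots;
* for every group and each $b\in\{1,m+1\}$, the candidates of slot $b$ in the $m$ spokes of the group.

Apply Lemma 1(a), with $R=6$, to each family. Apply Lemma 1(b), with $R=3D$, to the attaching edges of the fine pins of each core vertex. The probability that some slot has no candidate, or that one of these applications fails, is at most
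$$
nm(m+2)e^{-m/2}+6n(m+2)\epsilon+3D^2\epsilon\le2^{-n}.
$$
From now on we assume that none of this happens. By (4), the subset sums of each family then approximate every number in $[-3\eta,3\eta]$ to within $\delta/8$. Since $D\ge t$, the fine pins of each core vertex can contribute any number in $[-2D\sigma,2D\sigma]$ to its reward, also to within $\delta/8$.

**Step 2: Balancing the gears.** We *enable* exactly one vertex for each position of each gear. In a slot, this is either the candidate or the plain vertex. Elsewhere there is no choice. All other core vertices are *disabled*.

For position $b$ of the $p$-th spoke of $S_i$, let $q_{i,p,b}$ be the coefficient of the soft edge at the enabled vertex. If that vertex is plain, let $q_{i,p,b}:=0$. Define
$$
A_0:=0,\qquad A_i:=\sum_p\ \sum_{b\text{ even}}q_{i,p,b}\quad(1\le i\le n).
$$
As we shall see, $A_i$ is the amount that $H_i$ hands to its spokes during one revolution.

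For $i=1,\dots,n$ in turn, we first decide the odd slots of $S_i$ so that
$$
\sum_p q_{i,p,b}=A_{i-1}+m\delta\pm\delta/8\qquad\text{for }b=1\text{ and for }b=m+1.\tag{5}
$$
We then decide the even slots of each spoke of $S_i$ so that
$$
\sum_{b\text{ even}}q_{i,p,b}=q_{i,p,1}+q_{i,p,m+1}+2m\delta\pm\delta/8.\tag{6}
$$
Each of these conditions is met by choosing a subset of its own family, and its target is known by the time the choice is made. It remains to check that the targets lie in $[-3\eta,3\eta]$.

For (6), this follows from $2m\delta\le\eta$. Summing (6) over $p$ and using (5), we get
$$
A_i=2A_{i-1}+2m\delta+2m^2\delta\pm(m+2)\delta/8 .
$$
By induction, $0\le A_i\le3m^2\delta(2^i-1)$. Therefore $0\le A_i+m\delta\le3\eta$ for all $i\le n$, which covers (5).

**Step 3: Target rewards.** For each gear we define a function $g$ on its positions. For the $p$-th spoke of $S_i$, let
$$
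g(b):=\begin{cases}q_{i,p,b+1}-q_{i,p,b}&\text{if $b$ is odd,}\\0&\text{if $b$ is even.}\end{cases}
$$
For the hub $H_i$, let
$$
g(a):=-\sum_pq_{i,p,2a+2}+\begin{cases}A_i+m\delta&\text{if }a=1,\\0&\text{otherwise,}\end{cases}
$$
where the sum is empty for $i=0$.

Let $\gamma$ be the average of $g$ over the positions of the gear. For a hub, $\gamma=\delta$, by the definition of $A_i$. For a spoke, $\gamma=\delta\pm\delta/8$, by (6). Define target rewards by
$$
\rho(0):=1,\qquad\rho(a+1):=\rho(a)+\gamma-g(a).\tag{7}
$$
The increments sum to zero over a revolution, so this definition is consistent. Every $|q_{i,p,b}|$ is at most $\eta$. Hence, for every gear and every position,
$$
|\rho(a)-1|\le m^2\eta+3\eta+4m\delta\le\sigma .\tag{8}
$$

**Step 4: Setting the pins.** At a disabled vertex, we set all coarse pins to 0. At an enabled vertex, we set one of them to 1 and the others to 0. The base weights then contribute $-1$ to the reward of a disabled vertex, and $+1$ to that of an enabled vertex.

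A core vertex has at most $2D-1$ edges that do not lead to fine pins. Their perturbations thus change its reward by at most $(2D-1)\sigma$. By (8) and Step 1, we can set the fine pins so that
$$
r_v=\begin{cases}\rho(a)\pm\delta/8&\text{if $v$ is enabled and represents position $a$,}\\-1\pm\delta/8&\text{if $v$ is disabled.}\end{cases}\tag{9}
$$
An enabled vertex has at most $3m$ soft edges to other enabled vertices. Together with (8) and (9), this gives, for every enabled vertex $v$,
$$
|r_v-1|+\sum_{\substack{uv\text{ soft}\\u\text{ enabled}}}|q_{uv}|\ \le\ 2m^2\eta\ \le\ \frac1{300\,n}.\tag{10}
$$

We call a cut *legal* if all pins are set as in Step 4, and the core vertices that are on are precisely the enabled vertices of some configuration. We let $y^0$ be a legal bisection that represents the all-zero state.

### 3.4 Proof of Theorem 2

The first lemma keeps the search among the legal cuts.

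**Lemma 5.** *If an $n$-move leads from a legal cut $y$ to a cut $y'$ that is not legal, then $w(y')\le w(y)-1/4$.*

*Proof.* We repair $y'$ in three rounds. Every repair returns some vertices to their values in $y$, and increases the weight by at least $1/2$.

First, suppose that a pin differs from its setting. It has $2n$ vertices, so it is split, and at least $2n-1$ of its edges are cut. Restoring the pin gains at least $\frac45(2n-1)-\frac65\ge\frac12$. After this round, (3) applies.

Second, we turn off the disabled vertices that are on. Such a vertex has at most one soft edge, and its conflict edges have negative coefficients. By (9), each of these repairs gains at least $1-\delta/8-2\sigma\ge1/2$.

Third, as long as both ends of some conflict edge are on, we turn off an end that is off in $y$. Such an end exists because $y$ is legal. By (10), this gains at least $8/5-1-1/(300n)\ge1/2$.

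Let $y''$ be the resulting cut. It differs from $y$ in at most $n$ vertices. The core vertices that are on in $y''$ are enabled and span no conflict edge. In particular, each gear has at most one of them. If $l$ gears have none, then (3) and (10) yield
$$
w(y'')\le w(y)-l+\tfrac1{300}.
$$
Since $y'$ is not legal, either a repair was made or $l\ge1$. The claim follows in both cases. □

The second lemma keeps the search moving.

**Lemma 6.** *Consider a state and a legal cut that represents it. Every advance corresponds to a swap. Its gain is $\delta\pm\delta/2$, unless it is an advance of $H_n$ from position 1.*

*Proof.* An advance turns off the enabled vertex of the old position and turns on that of the new one. We claim that it changes the quadratic part of (3) by $g\pm\delta/8$, with $g$ evaluated at the old position. By (7) and (9), the gain is then $\gamma\pm3\delta/8=\delta\pm\delta/2$. As both cuts are legal, only soft edges contribute to the quadratic part.

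Let the $p$-th spoke of $S_i$ advance from counter $s$ and position $b$. Then $h_{i-1}=s+1$ and $s\in\{2h_i,2h_i+1\}$.

* Suppose that $b$ is even, so that $s=2h_i$. A soft edge at position $b$ leads to position $h_i-1$ of $H_i$, which is off. A soft edge at position $b+1$ leads to position 2 of $H_{i-1}$, which is off because $h_{i-1}$ is odd. The change is $0=g(b)$.
* Suppose that $b$ is odd, so that $s=2h_i+1$. A soft edge at position $b+1$ leads to position $h_i$ of $H_i$, which is on. A soft edge at position $b$ can exist only if $s\equiv1\pmod m$. Then $h_{i-1}\equiv2\pmod m$, so its other end is on, too. The change is $q_{i,p,b+1}-q_{i,p,b}=g(b)$.

Now let $H_i$ advance from position $a$. If $i\ge1$, all spokes of $S_i$ are at position $2a+2$. Their soft edges lead to position $a$ of $H_i$, so the advance loses $\sum_pq_{i,p,2a+2}$.

If $i<n$, all spokes of $S_{i+1}$ have counter $h_i$. Their current vertices can have soft edges to $H_i$ only if $a=1$. In that case all these spokes are in the same slot $b\in\{1,m+1\}$, and their soft edges lead to the new position 2. By (5), the advance gains
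$$
\sum_pq_{i+1,p,b}=A_i+m\delta\pm\delta/8 .
$$
The total change is therefore $g(a)\pm\delta/8$, unless $i=n$ and $a=1$. □

*Proof of Theorem 2.* Consider a sequence of $j<2^n$ improving $n$-moves from $y^0$. By Lemma 5, all its cuts are legal. Each move changes the positions of at most $n/2<m$ gears. By Lemma 4, the cuts therefore represent a sequence of states that begins with the all-zero state, and in which $h_0$ changes by at most 1 per move.

The last state satisfies $|h_0|\le j<2^n$. By Lemma 3, some gear can advance in this state, and $H_n$ is not at position 1. By Lemma 6, this advance is a swap of gain at least $\delta/2$. □

### 3.5 Notes and References

The closest earlier result is that of Michel and Scott [10]. The idea of fixing inactive vertices so that Lueker's theorem produces exponentially precise linear coefficients is theirs, and Step 4 is a version of it. Their active vertices form an independent set, and they prove that improving 2-moves on an independent set stop after $O(N^2)$ steps. The conflict edges, the gears, and the equations (5) and (6) are what takes us past this obstruction and controls all pivot rules.

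The two results differ in other respects as well. Michel and Scott use identically distributed weights and a random starting cut, and they obtain a better exponent. We use prescribed base weights of both signs, and our starting cut depends on the perturbation. The latter is the convention under which the upper bounds in [1, 5, 7, 8] are proved.

Boodaghians, Kulkarni and Mehta [3] already used pair moves in a cut to simulate players with many strategies. They did so to reduce network coordination games to the 2-flip neighborhood. Instances that are slow for every pivot rule, but without perturbation, go back to Schäffer and Yannakakis [13].

Theorem 2 is consistent with the quasi-polynomial bound for swaps on complete graphs [4]. In a complete graph every pair of vertices carries noise. Our construction needs most pairs not to interact at all.

## 4 Further Consequences

### 4.1 Flips and Swaps

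A swap is a $k$-move for every $k\ge2$, and it takes a bisection to a bisection. Choosing $\sigma=1/5$ in Theorem 2 therefore gives the following.

**Corollary 28.** *There is a family of graphs, with $N$ vertices and independent edge weights in $[-1,1]$ of density at most 3, for which the following holds with probability $1-o(1)$. From some starting bisection, the swap algorithm for Graph Partitioning needs $2^{\Omega(N^{1/16})}$ steps, whatever the pivot rule. The same holds for the $k$-flip algorithm for the Maximum Cut Problem, for every fixed $k\ge2$.*

For $k=1$, in contrast, every improving sequence on every graph has length at most $\phi N^{O(\sqrt{\log N})}$ with high probability [5].

For small perturbations, the bad starting cut can itself be reached by local search from a cut that does not depend on the perturbation.

**Corollary 8.** *Let $\sigma\le1/(4n)$. There is a fixed cut $y^*$ of $G_n$ such that, with probability at least $1-2^{-n}$, some sequence of improving 1-moves leads from $y^*$ to a cut with the property of $y^0$ in Theorem 2.*

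*Proof.* In $y^*$, let all core vertices be off, and let every pin be split into two halves. We set the pins one at a time, moving the $n$ vertices on the wrong side one by one. If the endpoint of the attaching edge has to move, it moves last.

Suppose that $l\le n$ vertices of the pin remain on the wrong side. Moving one of them gains at least
$$
2n-2l+1-(2n-1)\sigma>\tfrac12
$$
inside the pin. For $l=1$, this gain exceeds any loss on the attaching edge.

We then turn on the core vertices that are on in $y^0$. By (10), each of these moves is improving. The resulting cut agrees with $y^0$ on all non-isolated vertices. □

### 4.2 Approximate Local Optima

Call a bisection *$\beta$-locally optimal* if every swap gains less than $\beta$. This is an additive counterpart of the notion of Orlin, Punnen and Schulz [11], discussed in [14, Section 5]. For bounded weights, such a bisection is reached after $O(|E|/\beta)$ swaps, by accepting only those that gain at least $\beta$.

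With $\beta=\delta/2$, Theorem 2 shows that every method that makes only improving swaps can need
$$
2^n=\Omega\Big(\frac{\sigma}{\beta\, n^5}\Big)
$$
steps. For such methods, the linear dependence on $1/\beta$ is thus optimal up to a factor polynomial in the size of the graph, even after a perturbation of constant size.

### 4.3 Reoptimization

For global optima, one augmentation restores optimality after a unit change in one coefficient of an integral objective function [14, Lemma 3]. For local optima, a minute change in one coefficient can set off the whole train of gears.

**Corollary 9.** *In the event of Theorem 2, there is a weight vector $w'$ that differs from $w$ in one coordinate, by $2\delta$, and for which $y^0$ has no improving 2-move.*

*Proof.* Let $v$ be the vertex of $H_0$ at position 1. Decrease by $2\delta$ the weight of the attaching edge of one of its coarse pins that is set to 0. This changes the gain of any move by at most $2\delta$. By Lemma 5, moves to cuts that are not legal remain non-improving.

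A 2-move between legal cuts changes the position of at most one gear. By Lemma 4, it changes at most one counter. By (1) and (2), only two states differ from the all-zero state in exactly one counter: the one with $h_0=1$ and the one with $h_n=-1$.

The move to the second state reverses an advance from position $m-1$. By Lemma 6 it loses weight, and it is not affected by the change. The move to the first state gains at most $3\delta/2$ under $w$. It turns on $v$, so it loses weight under $w'$. □

### 4.4 What Remains Open

Our lower bounds concern algorithms that make improving moves with respect to the given weights. They say nothing about algorithms that, like the scaling methods in [11, 14], pass modified objective functions to the augmentation oracle. We also do not know whether the bound for *all* pivot rules holds from a starting cut chosen independently of the perturbation. Finally, our result does not decide whether single flips have polynomial smoothed complexity on every graph.
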